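# Automatic admissibility, duality and worst-case models in robust utility maximization with transaction costs

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor trades one risky asset under proportional transaction costs and maximizes worst-case expected utility over a family of continuous price processes on one probability space. The utility is concave, finite on the real line, bounded above and superlinear in losses. We impose a quantitative stickiness condition that links each price process to the utility. Then every finite variation strategy with finite expected utility is admissible in the supermartingale sense, an optimizer exists, and there is no duality gap. If the condition holds uniformly and the family satisfies tightness and local integrability conditions, the dual problem is attained and a randomized worst-case model exists. For exponential utility, an integral test determines exactly which degrees of stickiness guarantee automatic admissibility.

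## 1 Introduction

This paper concerns an investor who pays proportional transaction costs and does not know which of the price processes $S^\theta$, $\theta\in\Theta$, is the true one. Chau and Rásonyi [8] placed all the models on one filtered space and proved that the worst-case expected utility has a maximizer. Chau's presentation [6] of that work points to two unresolved matters.

One is duality. The problem is not convex in $\theta$, the candidate dual problem need not be solvable, and duality is left for the future. The other is admissibility. For utilities on the real line, wealth must be a supermartingale under every consistent price system of finite entropy, in every model. As Biagini and Sîrbu [5] stress, a requirement of this kind can hardly be checked. Without costs some restriction is indispensable, since every Brownian claim is an Itô integral [15].

We settle both matters for one risky asset, for utilities as in Assumption 2.1, and for prices that are sufficiently sticky relative to the utility. The condition, called $U$-stickiness, holds in Black–Scholes models for every such utility. It holds in fractional Black–Scholes models for exponential utility.

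* In a $U$-sticky model, every strategy with finite expected utility is admissible. A weaker integral test already suffices (Theorem 3.3), and for exponential utility this test is sharp (Theorem 3.4).
* For an arbitrary family of $U$-sticky models, an optimizer exists among all finite variation strategies and there is no duality gap (Theorem 4.6).
* Under uniform $U$-stickiness, tightness and local uniform integrability, the dual problem has a solution. It gives a worst-case model, a saddle point and first-order conditions (Theorem 4.5). In general the worst-case model must be randomized.

No convexity of $\Theta$ and no asymptotic elasticity or $\Delta_2$ condition is needed.

Robust duality in continuous time has been developed for frictionless markets with convex compact sets of laws; see [14], [2] and [9]. In the present framework, [10] extends existence to càdlàg prices for utilities on the half-line. The paper [7] proves a superhedging theorem, and its price systems are our dual variables in the case of finite mixtures.

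The closest result for a single model is that of Czichowsky and Schachermayer [12]. They obtain duality and shadow prices for sticky prices, assuming reasonable asymptotic elasticity and working with limits of strategies bounded from below. Stickiness is due to Guasoni [16]. Admissibility is known to be dispensable under superlinear frictions [17]. We know of no earlier version of Theorem 3.3, even for a single Black–Scholes model.

The proofs rest on three ideas. First, an intermediate loss survives if the price stops moving. This observation underlies [16] and [12], and we turn it into a maximal inequality. Second, that inequality only controls valuations inside the bid–ask spread, whereas dual optimizers touch its edges. We reach the edges by showing that large positions can threaten the supermartingale property only when they are costly to enlarge. Third, the inequality survives mixtures and stable limits of models. It therefore applies to the model produced by a minimax theorem, about which admissibility in the original models gives no direct information.

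Section 2 describes the market. Section 3 treats admissibility and Section 4 duality. Section 5 discusses the hypotheses, and Section 6 contains auxiliary results.

## 2 The market model

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},P)$ satisfy the usual conditions, with $\mathcal F=\mathcal F_T$. Let $\mathbb C$ be the Polish space of strictly positive continuous functions on $[0,T]$, with the uniform topology. A *price process* is an adapted process with paths in $\mathbb C$ and a deterministic initial value. We fix a nonempty family $(S^\theta)_{\theta\in\Theta}$ of price processes, a capital $x\in\mathbb R$ and a cost level $\lambda\in(0,1)$. Put $\varepsilon_0=\lambda/100$.

A *strategy* is a pair $H=(H^\uparrow,H^\downarrow)$ of finite, adapted, nondecreasing, right-continuous processes with $H_{0-}=0$, whose position $\phi=H^\uparrow-H^\downarrow$ satisfies $\phi_T=0$. Write $\mathbf V$ for the set of all strategies and $\|H\|=H_T^\uparrow+H_T^\downarrow$. Along a price path $s$, the cash generated and the terminal gain are
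$$c_t(s,H)=-\int_{[0,t]}s\,dH^\uparrow+(1-\lambda)\int_{[0,t]}s\,dH^\downarrow,\qquad W(s,H)=c_T(s,H).$$
We study the unrestricted problem
$$u(x)=\sup_{H\in\mathbf V}\ \inf_{\theta\in\Theta}EU\big(x+W(S^\theta,H)\big).\tag{1}$$
The following assumption is in force throughout.

**Assumption 2.1.** The function $U:\mathbb R\to\mathbb R$ is concave, nondecreasing and bounded above, with $U(0)=0$ and $U(r)/r\to\infty$ as $r\to-\infty$.

Set $V(y)=\sup_r(U(r)-ry)$ for $y\ge0$, and $\Psi(r)=-U(-r)$ for $r\ge0$. Let $L^\Psi$ consist of the random variables $\xi$ with $E\Psi(|\xi|/\kappa)<\infty$ for some $\kappa>0$. Convexity and the inequality $ry\le\Psi(r)+V(y)$ give
$$EU(x+W)>-\infty\ \Rightarrow\ W^-\in L^\Psi,\qquad\quad \xi\in L^\Psi,\ Z\ge0,\ EV(Z)<\infty\ \Rightarrow\ E[Z|\xi|]<\infty.\tag{2}$$

**Definition 2.2** ([8])**.** A *consistent price system* for $S$ consists of $Q\sim P$ and a $Q$-local martingale $\tilde S$ with $(1-\lambda)S\le\tilde S\le S$. A strategy is *admissible* for $S$ if $c(S,H)+\phi\tilde S$ is a $Q$-supermartingale for every such system with $EV(dQ/dP)<\infty$.

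For a price process $S$, let
$$E^\varepsilon_t=\{|\log(S_v/S_t)|\le\varepsilon\text{ for all }v\in[t,T]\}.$$
The process is *sticky* if $P(E^\varepsilon_t\mid\mathcal F_t)>0$ a.s. for all $t$ and $\varepsilon>0$; see [16] and [3]. We quantify this property.

**Definition 2.3.** An *$\varepsilon$-modulus* of $S$ is a continuous convex function $m:[0,1]\to[0,1]$, vanishing exactly at $0$, such that
$$P(\{\sigma<\infty\}\cap E^\varepsilon_\sigma)\ge m\big(P(\sigma<\infty)\big)$$
for every stopping time $\sigma$ with finitely many values in $[0,T]\cup\{\infty\}$. For $z\ge z_0:=\Psi^{-1}(1)$ put
$$\ell_m(z)=\Psi^{-1}\left(\frac1{m(\Psi(z)^{-2})}\right).$$
We call $S$ *$U$-sticky* if, for each $\varepsilon\in(0,\varepsilon_0]$, it has an $\varepsilon$-modulus $m$ which is linear or satisfies $\ell_m(z)=O(z)$ as $z\to\infty$.

The function $\ell_m$ is increasing and $\ell_m(z)\ge z$. For $U(r)=1-e^{-r}$, every power modulus $m(a)=\delta a^\kappa$ satisfies $\ell_m(z)=O(z)$.

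**Remark 2.4.** Every sticky process is $U$-sticky for a suitable $U$.

Given $a>0$, choose a finite time grid such that, with probability at least $1-a/3$, $\log S$ oscillates by at most $\varepsilon/2$ on every cell. Choose $\delta>0$ such that, with probability at least $1-a/3$, we have $P(E_t^{\varepsilon/2}\mid\mathcal F_t)\ge\delta$ at all grid points. Rounding $\sigma$ up to the grid shows that $P(\sigma<\infty)\ge a$ implies $P(\{\sigma<\infty\}\cap E_\sigma^\varepsilon)\ge\delta a/3$. The best such lower bound is positive and nondecreasing in $a$, and its primitive is a modulus $m_\varepsilon$.

Now choose $\Psi$ recursively so that $\Psi(2^{j+1})\ge\max_{n\le j}1/m_{1/n}(\Psi(2^j)^{-2})$. Then $\ell_{m_{1/n}}(z)\le4z$ for large $z$.

**Example 2.5.** (Black–Scholes models.) Let $dS_t=S_t(b_t\,dt+v_t\,dB_t)$, where $B$ is an $(\mathcal F_t)$-Brownian motion and $b,v$ are predictable with $|b|\le k$ and $1/k\le v\le k$. Then $S$ has linear moduli depending only on $k,T,\varepsilon$. Hence it is $U$-sticky for every $U$.

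Indeed, a Girsanov kernel bounded by $k'=k^2+k$ makes $\log S$ a martingale with quadratic variation rate at most $k^2$. Under the new measure, $E_t^\varepsilon$ has conditional probability at least $p$, the probability that a Brownian motion stays in $[-\varepsilon,\varepsilon]$ until time $k^2T$. The conditional Cauchy–Schwarz inequality gives $P(E_t^\varepsilon\mid\mathcal F_t)\ge p^2e^{-k'^2T}$.

**Example 2.6.** (Fractional models.) Let the filtration be generated by the past increments of a two-sided Brownian motion $\beta$, and let
$$\log S_t^\theta=bt+v\int_{\mathbb R}\big((t-r)_+^{h-1/2}-(-r)_+^{h-1/2}\big)\,d\beta_r,$$
where $\theta=(b,v,h)\in\mathbb R\times(0,\infty)\times(0,1)$. These processes have power moduli, uniformly over compact parameter sets; see Subsection 6.4. They are therefore $U$-sticky for exponential utility.

## 3 Admissibility

For $0<\varepsilon\le\varepsilon_0$ let $I_\varepsilon=[(1-\lambda)e^\varepsilon,e^{-\varepsilon}]$. This interval contains $[1-3\lambda/4,\,1-\lambda/4]$, and
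$$\operatorname{dist}(\gamma,I_\varepsilon)\le(e^\varepsilon-1)\gamma\qquad\text{for }\gamma\in[1-\lambda,1].\tag{3}$$
The largest loss up to time $t$, measured at prices inside the spread, is
$$Y_t^\varepsilon(s,H)=\sup_{v\le t}\ \max_{\gamma\in I_\varepsilon}\big(c_v(s,H)+\gamma\phi_vs_v\big)^-.$$

**Lemma 3.1.** If $m$ is an $\varepsilon$-modulus of $S$, then for every $H\in\mathbf V$,
$$m\big(P(Y_T^\varepsilon>r)\big)\le P(W^-\ge r),\qquad r>0.\tag{4}$$

*Proof.* On $E_t^\varepsilon$, each price $\gamma S_t$ with $\gamma\in I_\varepsilon$ lies in $[(1-\lambda)S_v,S_v]$ for all $v\ge t$. Since $\phi_T=0$, it follows that $W\le c_t+\gamma\phi_tS_t$ on this event.

Let $\sigma$ be the first point $t$ of a finite grid at which $\min_{\gamma\in I_\varepsilon}(c_t+\gamma\phi_tS_t)<-r$. Then $m(P(\sigma<\infty))\le P(W^-\ge r)$. Let the grids increase to a dense set containing $T$, and use right-continuity of the paths. ∎

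**Lemma 3.2.** On any probability space, suppose that $Y\ge0$ and $W^-\in L^\Psi$ satisfy (4), with $Y$ in place of $Y_T^\varepsilon$.

1. If $m$ is linear or $\ell_m(z)=O(z)$, then $Y\in L^\Psi$.
2. If $m$ is linear or $\int^\infty dz/\ell_m(z)=\infty$, then $\liminf_{r\to\infty}rE[Z1_{\{Y>r\}}]=0$ for every $Z\ge0$ with $EV(Z)<\infty$.

*Proof.* For linear $m$, integrate (4) and use (2).

In general, choose $\kappa$ with $E\Psi(W^-/\kappa)<1$. Markov's inequality gives $P(W^-\ge\kappa\ell_m(z))<m(\Psi(z)^{-2})$. By (4),
$$P(Y>\kappa\ell_m(z))\le\Psi(z)^{-2},\qquad z\ge z_0.$$
This proves the first assertion.

For the second, put $\zeta=\int_{z_0}^\infty1_{\{Y>\kappa\ell_m(z)\}}dz$. Then $P(\zeta>z)\le\Psi(z)^{-2}$ for $z\ge z_0$, so $\zeta\in L^\Psi$. By (2),
$$\int_{z_0}^\infty E\big[Z1_{\{Y>\kappa\ell_m(z)\}}\big]\,dz=E[Z\zeta]<\infty.$$
If the lower limit were positive, $1/\ell_m$ would be integrable at infinity. ∎

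**Theorem 3.3.** Suppose that $S$ has an $\varepsilon_0$-modulus $m$ which is linear or satisfies
$$\int^\infty\frac{dz}{\ell_m(z)}=\infty.\tag{5}$$
Then every $H\in\mathbf V$ with $EU(x+W(S,H))>-\infty$ is admissible for $S$. In particular, this holds if $S$ is $U$-sticky.

*Proof.* Take $(Q,\tilde S)$ with $EV(dQ/dP)<\infty$. Write $Y=Y^{\varepsilon_0}$, $X=c+\phi\tilde S$ and
$$C=\int(S-\tilde S)\,dH^\uparrow+\int\big(\tilde S-(1-\lambda)S\big)\,dH^\downarrow.$$
The process $C$ is nonnegative and nondecreasing. Integration by parts shows that $N:=X+C=\int\phi_-\,d\tilde S$ is a $Q$-local martingale with $N_0=0$. Let $N_t^*=\sup_{v\le t}N_v$.

*Step 1.* We prove the pathwise inequality
$$N_t\ge-2Y_t-N_t^*,\tag{6}$$
without using $\phi_T=0$.

Fix $t$ and put $\xi=Y_t+N_t^*$. For $v\le t$ we have $X_v\le N_t^*$ and $c_v+(1-\lambda/2)\phi_vS_v\ge-Y_t$. Subtraction gives
$$\phi_v\big(\tilde S_v-(1-\lambda/2)S_v\big)\le\xi.$$
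These three inequalities have the following consequences.

* If $c_v<-5\xi/\lambda$, then $\phi_vS_v>4\xi/\lambda$, and hence $S_v-\tilde S_v\ge\lambda S_v/4$.
* If $c_v>5\xi/\lambda$, then $\phi_vS_v<-4\xi/\lambda$, and hence $\tilde S_v-(1-\lambda)S_v\ge\lambda S_v/4$.

Cash decreases only through purchases and increases only through sales. Applying (12) from Subsection 6.1 to $f(y)=(|y|-5\xi/\lambda)^+$ therefore gives
$$|c_t|\le(5\xi+4C_t)/\lambda.$$

If $X_t\ge0$, then (6) is clear. Otherwise $C_t=N_t+X_t^-\le\xi+X_t^-$, so
$$|\phi_t|\tilde S_t\le X_t^-+|c_t|\le(9\xi+5X_t^-)/\lambda.$$
By (3) and $e^{\varepsilon_0}-1\le\lambda/50$,
$$X_t^-\le Y_t+(9\xi+5X_t^-)/50.$$
Thus $X_t^-\le2Y_t+N_t^*$, which implies (6).

*Step 2.* For $r>0$ let $\tau=\inf\{t\le T:Y_t\vee N_t>r\}$, with $\inf\emptyset=\infty$. By (6), $N\ge-3r$ before $\tau$.

The same bound holds at $\tau$. To see this, delete all trades at and after $\tau$. This leaves $N$ unchanged on $[0,\tau]$ and, because $S$ is continuous, makes $Y_\tau\le r$. If $N_\tau<0$, then also $N_\tau^*\le r$, and (6) applies.

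Hence $N^\tau$ is a $Q$-supermartingale. On $\{\tau=\infty\}$ we have $N_T\ge W$, and on $\{\tau\le T,\ Y_T\le r\}$ we have $N_\tau\ge r$. Consequently,
$$N_{t\wedge\tau}\ge-E_Q\big[W^-+3r1_{\{Y_T>r\}}\,\big|\,\mathcal F_t\big].$$

By (2), $E_QW^-<\infty$. By Lemmas 3.1 and 3.2, $rQ(Y_T>r)\to0$ along a sequence $r\to\infty$. In the limit, $N_t\ge-E_Q[W^-\mid\mathcal F_t]$. A local martingale that dominates a martingale is a supermartingale. Finally, $C_T\le N_T+W^-$ is $Q$-integrable, so $X=N-C$ is a $Q$-supermartingale. ∎

For exponential utility the test cannot be improved. Let $g:[0,\infty)\to[1,\infty)$ be continuous and increasing, with $g(z)\ge z$. Say that $S$ has *type $g$* if, for each $\varepsilon\le\varepsilon_0$, it has an $\varepsilon$-modulus satisfying
$$\log\frac1{m(a)}\le\kappa\,g\Big(\kappa+\log\frac1a\Big),\qquad0<a\le1,$$
for some $\kappa=\kappa(\varepsilon)$.

**Theorem 3.4.** Let $U(r)=1-e^{-r}$. The following are equivalent.

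1. For every price process of type $g$, on every filtered space, all strategies with finite expected utility are admissible.
2. $\int_0^\infty dz/g(z)=\infty$.

*Proof.* For a process of type $g$ we have $\ell_m(z)\le1+\kappa g(\kappa+2z)$. So the second statement implies the first, by Theorem 3.3.

Suppose now that the integral is finite. Under a probability $Q$, let $dS=S^{3/2}dB$ with $S_0=1$. This is the inverse square of a scaled four-dimensional Bessel process. It is a positive local martingale with $E_QS_T<1$, and its maximum $S^*$ satisfies $Q(S^*>b)\le1/b$. Define
$$\zeta=\int_0^\infty1_{\{g(z)<S^*\}}\,dz,\qquad\frac{dP}{dQ}=k\,e^{-\zeta-S_T},$$
where $k\ge1$ is the normalizing constant. Then $\zeta\le S^*$ and $E_Q\zeta\le\int_0^\infty dz/g(z)<\infty$. It follows that
$$EV(dQ/dP)=E_Q[\zeta+S_T]-\log k<\infty.$$

Sell one share at time $0$ and buy it back at $T$. The expected utility is finite because $Ee^{S_T}\le k$. Under the system $(Q,S)$, the value process is $1-\lambda-S_t$, which is not a supermartingale.

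It remains to show that $S$ has type $g$ under $P$. Let $P(\sigma<\infty)=a>0$, and put $z=\log(2k/a)$ and $b=g(z)$. Then $P(S^*>b)\le ke^{-z}=a/2$. Thus $D=\{\sigma<\infty,\ \sup_{t\le\sigma}S_t\le b\}$ satisfies
$$Q(D)\ge a/(2k)\ge e^{-b}.$$

In the clock of its quadratic variation, $\log S$ is a $Q$-Brownian motion with drift $-1/2$. On $D$, this clock runs at rate at most $2b$ from $\sigma$ until $\log S$ has moved by $\varepsilon$. Hence $Q(E_\sigma^\varepsilon\mid\mathcal F_\sigma)\ge e^{-\kappa b}$ on $D$, where $\kappa$ depends only on $\varepsilon$ and $T$. On $D\cap E_\sigma^\varepsilon$ we have $S^*\le2b$, so $dP/dQ\ge e^{-4b}$. Therefore
$$P(\{\sigma<\infty\}\cap E_\sigma^\varepsilon)\ge m_0(a):=\exp\big(-(\kappa+5)\,g(\log(2k/a))\big).$$
The primitive $m$ of $m_0$ is a modulus. It satisfies $m(a)\ge(a/2)\,m_0(a/2)$, which gives the required bound. ∎

## 4 Duality and worst-case models

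For $D\subset\Theta$, let $u_D(x)$ be the value of (1) with $D$ in place of $\Theta$. We begin with existence. The compactness argument follows [8] and [12], and the volume estimate is of the kind used in [11].

**Proposition 4.1.** If some model $S^{\theta_0}$ has an $\varepsilon_0$-modulus, then (1) has a maximizer. Moreover, $u(x)=\inf_Du_D(x)$, where $D$ ranges over the nonempty finite subsets of $\Theta$.

*Proof.* Fix a path $s$. Let $n(s)$ be the least number of equal subintervals of $[0,T]$ on each of which $\log s$ oscillates by at most $\lambda/8$. With $Y=Y_T^{\varepsilon_0}$, put
$$w_t=c_t+(1-\lambda/2)\phi_ts_t+Y\ \ge\ \tfrac\lambda4|\phi_t|s_t.$$
On such a subinterval $[a,b]$, the price $p=(1-\lambda/2)s_b$ lies in $[(1-3\lambda/4)s_t,(1-\lambda/4)s_t]$ for every $t$. Hence
$$w_b+\tfrac\lambda4\int_{(a,b]}s\,d(H^\uparrow+H^\downarrow)\le c_a+\phi_ap+Y\le2w_a.$$
Since $w_0=Y-\frac\lambda2s_0(H_0^\uparrow+H_0^\downarrow)$, iteration gives
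$$\|H\|\le\frac{2^{n(s)+2}}{\lambda\min s}\,Y.\tag{7}$$

Consider the convex set of strategies whose expected utility in model $\theta_0$ is at least a given constant. On this set $W^-$ is bounded in probability. By (4) and (7), so is $\|H\|$. Lemma 6.1 therefore assigns to every sequence $(H^n)$ in the set a limit $H$ of forward convex combinations. Concavity and Fatou's lemma give
$$EU(x+W(S^\theta,H))\ge\liminf_nEU(x+W(S^\theta,H^n))\qquad\text{for all }\theta.\tag{8}$$

Put $\bar u=\inf_Du_D(x)$, so that $\bar u\ge u(x)\ge U(x)$. For countable $\Theta'\ni\theta_0$, let $\mathcal H(\Theta')$ be the set of strategies with expected utility at least $\bar u$ in every model of $\Theta'$. It is convex, and (8) shows that it is nonempty. The functional
$$\Lambda(H)=-E\int_{[0,T]}\big(e^{-H_t^\uparrow}+e^{-H_t^\downarrow}\big)\,\big(dt+\delta_T(dt)\big)$$
is bounded, strictly concave and continuous along the convergence of Lemma 6.1. So it has a unique maximizer on $\mathcal H(\Theta')$.

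Choose $\Theta'$ for which this maximum is smallest, by taking the union of a minimizing sequence. For any $\theta$, the maximizer on $\mathcal H(\Theta'\cup\{\theta\})$ is then also the maximizer on $\mathcal H(\Theta')$. This single strategy achieves at least $\bar u$ in every model. ∎

We now let the adversary randomize without revealing the outcome. A *randomized model* is a probability $K$ on $\Omega\times\mathbb C$ with first marginal $P$. The second coordinate $s$ is the price, and strategies remain $(\mathcal F_t)$-adapted. Put
$$F(H,K)=E_KU\big(x+W(s,H)\big).$$

Let $K^\theta$ be the law of $(\omega,S^\theta(\omega))$. Let $\mathcal K_0$ be the convex hull of these laws and $\mathcal K$ its closure in the stable topology (Subsection 6.2). The map $F(H,\cdot)$ is affine and upper semicontinuous, so
$$\inf_{K\in\mathcal K}F(H,K)=\inf_{\theta\in\Theta}F(H,K^\theta).\tag{9}$$
Thus randomization does not change problem (1).

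**Definition 4.2.** The set $\mathcal Z(K)$ consists of the pairs $(Z,M)$ in which $Z\ge0$ is a random variable on $\Omega\times\mathbb C$ with $E_KV(Z)<\infty$, and $M$ is a càdlàg $P$-local martingale satisfying
$$(1-\lambda)A\le M\le A,\qquad A_t=E_K[Zs_t\mid\mathcal F_t].$$

For $K=\sum_\theta\pi_\theta K^\theta$ we have $A_t=\sum_\theta\pi_\theta Z_t^\theta S_t^\theta$, where $Z_t^\theta=E[Z(\cdot,S^\theta)\mid\mathcal F_t]$. This is the consistency condition introduced in [7].

**Assumption 4.3.**

(a) The set $\Theta$ is a finite union of subsets, on each of which the models are $U$-sticky with common moduli.

(b) The laws of the $S^\theta$ are tight on $\mathbb C$.

(c) There are increasing stopping times $T_n$, a.s. equal to $T$ for large $n$, such that the family $\{\Psi(k\sup_{t\le T_n}S_t^\theta):\theta\in\Theta\}$ is uniformly integrable for all $k,n$.

This assumption holds in each of the following cases:

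* any finite family of $U$-sticky models;
* any subfamily of Example 2.5 with common $k$ and $S_0$ and constant coefficients, for every $U$;
* any subfamily of Example 2.5 with common $k$ and $S_0$, if $\Psi$ has polynomial growth;
* Example 2.6 with a compact parameter set and exponential utility.

In the third case take $T_n=T$. In the others, all prices are dominated by one continuous adapted process, and its hitting times serve as $T_n$.

By (b), $\mathcal K$ is compact. Put $\xi_n=\sup_{t\le T_n}s_t$. Lower semicontinuity extends (c) to $\mathcal K$:
$$\lim_{j\to\infty}\ \sup_{K\in\mathcal K}E_K\big(\Psi(k\xi_n)-j\big)^+=0.\tag{10}$$
If $K\in\mathcal K$ and $E_KV(Z)<\infty$, then $Z\xi_n$ is integrable by (2). Disintegrating $K$ gives a continuous version of $a_t=E_K[Zs_t\mid\mathcal F]$, with $\sup_{t\le T_n}a_t$ integrable. We take $A$ to be its optional projection ${}^oa$, which is càdlàg.

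**Lemma 4.4.** Let Assumption 4.3 hold. If $K\in\mathcal K$, $(Z,M)\in\mathcal Z(K)$ and $F(H,K)>-\infty$, then
$$E_K[ZW]+EC_T\le0,\qquad\text{where }C=\int(A-M)\,dH^\uparrow+\int\big(M-(1-\lambda)A\big)\,dH^\downarrow.$$

*Proof.* *Step 1: the maximal inequality under $K$.* Both $Y_T^\varepsilon$ and $W$ are continuous in $s$. Hence $K(Y_T^\varepsilon>r)$ is lower semicontinuous in $K$, and $K(W^-\ge r)$ is upper semicontinuous. Since $m$ is convex, the randomized models satisfying (4) form a closed convex set.

By (a) and compactness, $K$ is a finite mixture of randomized models, each satisfying (4) with the moduli of one subfamily. Lemma 3.2 applies to each of them, so $Y_T^\varepsilon\in L^\Psi(K)$. By (2),
$$L_t^\varepsilon=E_K[ZY_T^\varepsilon\mid\mathcal F_t]$$
is a martingale. Put $L=L^{\varepsilon_0}$, so that $L\le L^\varepsilon$.

*Step 2: the value process.* For $J=H^\uparrow$ or $J=H^\downarrow$, the process ${}^o(\int a\,dJ)-\int A\,dJ$ is a local martingale starting at zero. Indeed, let $\rho_n=T_n\wedge\inf\{t:J_t>n\}$. On $[0,\rho_n]$ the process is unchanged if we delete the increments of $J$ at and after $\rho_n$, because the jump at $\rho_n$ contributes equally to both terms. After the deletion, $\int a\,dJ$ is integrable and has dual optional projection $\int A\,dJ$.

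Let $G={}^o(c(a,H))$ and $X=G+\phi M$. By the preceding paragraph and integration by parts, $X+C$ is a local martingale starting at zero. Also $X_T=E_K[ZW\mid\mathcal F]$. Multiplying $c_t+\gamma\phi_ts_t\ge-Y_T^\varepsilon$ by $Z$ and projecting gives
$$G+\gamma\phi A\ge-L^\varepsilon,\qquad\gamma\in I_\varepsilon.\tag{11}$$

*Step 3: we show that $X\ge-L$.* On the set $\{X+L<0\}$, inequality (11) gives $\phi\,(M-(1-\lambda/2)A)<0$. So on this set either $\phi>0$ and $A-M\ge\lambda M/2$, or $\phi<0$ and $M-(1-\lambda)A\ge\lambda M/2$. By (12),
$$M\,d|\phi|\le M\operatorname{sgn}(\phi)\,d\phi\le\frac2\lambda\,dC\qquad\text{on }\{X+L<0\}.$$

Let $\varepsilon\le\varepsilon_0$ and $\eta=e^\varepsilon-1\le\lambda/2$. Define
$$R=X+\eta|\phi|M,\qquad N=X+C+\eta\int|\phi_-|\,dM.$$
Then $N$ is a local martingale, and $R\ge-L^\varepsilon$ by (3) and (11).

Fix $t$ and let $\tau=\inf\{v\ge t:X_v+L_v\ge0\}$. Since $\phi_T=0$, (11) gives $\tau\le T$. Right-continuity gives $X_\tau\ge-L_\tau$. For $t\le v<\tau$,
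$$R_t+N_v-N_t=R_v+(C_v-C_t)-\eta\int_{(t,v]}M\,d|\phi|\ \ge\ -L_v^\varepsilon.$$
If $\tau>t$, then
$$R_t+N_\tau-N_t=X_\tau+\eta|\phi_{\tau-}|M_\tau+(C_\tau-C_t)-\eta\int_{(t,\tau)}M\,d|\phi|\ \ge\ -L_\tau.$$
The last bound is immediate if $\tau=t$.

Thus the process $R_t+N_{v\wedge\tau}-N_t+L^\varepsilon_{v\wedge\tau}$, $v\ge t$, is nonnegative and has local martingale increments. The conditional Fatou lemma yields
$$R_t+L_t^\varepsilon\ge E[L_\tau^\varepsilon-L_\tau\mid\mathcal F_t]=L_t^\varepsilon-L_t.$$
The term $L_t^\varepsilon$ cancels. Letting $\varepsilon\to0$ gives $X_t\ge-L_t$.

It follows that $X+C+L$ is a nonnegative local martingale. Hence $E[X_T+C_T]\le0$. ∎

Let $\mathbf V_b$ be the convex cone of strategies for which $\|H\|$ is bounded and, for some $n$, no trade occurs after $T_n$.

**Theorem 4.5.** Let Assumption 4.3 hold. Then (1) has a maximizer. There are $\hat K\in\mathcal K$ and $(\hat Z,\hat M)\in\mathcal Z(\hat K)$, with associated process $\hat A$, such that the following hold for every maximizer $\hat H$.

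1. The dual problem is attained, without a gap:
$$u(x)=E_{\hat K}[V(\hat Z)+x\hat Z]=\min_{K\in\mathcal K,\ (Z,M)\in\mathcal Z(K)}E_K[V(Z)+xZ].$$
2. The pair $(\hat H,\hat K)$ is a saddle point: for all $H\in\mathbf V$ and $K\in\mathcal K$,
$$F(H,\hat K)\le F(\hat H,\hat K)=u(x)\le F(\hat H,K).$$
3. We have $\hat Z\in\partial U(x+W(s,\hat H))$ $\hat K$-a.s., and $E_{\hat K}[\hat ZW(s,\hat H)]=0$. The strategy $\hat H$ buys only on $\{\hat M=\hat A\}$ and sells only on $\{\hat M=(1-\lambda)\hat A\}$.
4. Replacing $\mathbf V$ by $\mathbf V_b$ in (1) does not change the value.

If, in addition, $\Theta$ is a compact metric space and $\theta\mapsto S^\theta(\omega)\in\mathbb C$ is continuous for every $\omega$, then $\hat K=\int K^\theta\,\hat\pi(d\theta)$ for a probability $\hat\pi$ on $\Theta$.

*Proof.* A maximizer exists by Proposition 4.1. Let $u_b$ be the value over $\mathbf V_b$.

For $H\in\mathbf V_b$ we have $|W|\le k\xi_n$ for some $k,n$. By (10), $F(H,\cdot)$ is finite on $\mathcal K$ and is a uniform limit of continuous functions there. The minimax theorem for a concave–affine function, with $\mathcal K$ compact, and (9) give $\hat K\in\mathcal K$ such that
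$$u_b=\sup_{H\in\mathbf V_b}F(H,\hat K).$$
Lemma 6.2 now provides $\hat Z\ge0$ with
$$u_b=E_{\hat K}[V(\hat Z)+x\hat Z],\qquad E_{\hat K}[\hat ZW(s,H)]\le0\quad\text{for all }H\in\mathbf V_b.$$

Take stopping times $\sigma\le\tau\le T_n$. Apply the last inequality to long and short unit positions, opened at $\sigma$ on an event of $\mathcal F_\sigma$ and closed at $\tau$. This gives
$$(1-\lambda)E[\hat A_\tau\mid\mathcal F_\sigma]\le\hat A_\sigma,\qquad(1-\lambda)\hat A_\sigma\le E[\hat A_\tau\mid\mathcal F_\sigma].$$
By Lemma 6.3 there is $\hat M$ with $(\hat Z,\hat M)\in\mathcal Z(\hat K)$.

For any $K\in\mathcal K$, $(Z,M)\in\mathcal Z(K)$ and $H\in\mathbf V$ with $F(H,K)>-\infty$, Fenchel's inequality and Lemma 4.4 give
$$F(H,K)\le E_K[V(Z)+xZ]+E_K[ZW]\le E_K[V(Z)+xZ]-EC_T.$$
By (9), $u(x)\le F(\hat H,K)$ for all $K\in\mathcal K$. Hence every dual value is at least $u(x)$, and
$$u(x)\le F(\hat H,\hat K)\le\sup_{H\in\mathbf V}F(H,\hat K)\le u_b\le u(x).$$
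This proves assertions 1, 2 and 4. For $(\hat H,\hat K,\hat Z,\hat M)$ it also forces equality in Fenchel's inequality, $E_{\hat K}[\hat ZW]=0$ and $C_T=0$. That is assertion 3.

In the compact case, the map $\pi\mapsto\int K^\theta\,\pi(d\theta)$ is continuous on the compact set of probabilities on $\Theta$. Its image is closed and contains $\mathcal K_0$, so it contains $\hat K$. ∎

The duality formula itself needs no uniformity over the models.

**Theorem 4.6.** Let $\Theta$ be any nonempty set and suppose that each $S^\theta$ is $U$-sticky. Then (1) has a maximizer, and every strategy with finite worst-case expected utility is admissible in every model. Moreover,
$$u(x)=\inf_{K\in\mathcal K_0}\ \sup_{H\in\mathbf V}F(H,K)=\inf_{K\in\mathcal K_0,\ (Z,M)\in\mathcal Z(K)}E_K[V(Z)+xZ].$$

*Proof.* Existence is Proposition 4.1, and admissibility is Theorem 3.3. Every finite $D\subset\Theta$ satisfies Assumption 4.3, and the convex hull of $\{K^\theta:\theta\in D\}$ is closed. So Theorem 4.5 gives both identities for $u_D$. Take the infimum over $D$ and use Proposition 4.1 again. ∎

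In particular, for $U$-sticky models, (1) has the same value and the same maximizers as the constrained problem of [8, Section 4].

## 5 Conclusions

Two examples show that the main features of these results are needed. In both, $U(r)=1-e^{-r}$.

**Example 5.1.** (Randomization is necessary.) Let $S_t^\pm=\exp(\pm bt+B_t-t/2)$, where
$$\cosh(bT)\le\frac1{1-\lambda}<e^{bT}.$$
For the equal mixture $K$ of the two models, the pair $Z=U'(x)$, $M_t=U'(x)e^{B_t-t/2}$ belongs to $\mathcal Z(K)$. Hence $u(x)=U(x)$.

Suppose that one model alone had value $U(x)$. Theorem 4.5, applied with $\hat H=0$, would give a $P$-local martingale in its spread. This is a martingale because $\sup_tS_t^\pm$ is integrable. It would follow that $1-\lambda\le e^{\pm bT}\le1/(1-\lambda)$, which is false. So the infimum of the single-model dual values is strictly larger than $u(x)$.

**Example 5.2.** (Stickiness alone does not give duality.) Let $S$ be the reciprocal of a three-dimensional Bessel process started at $1$. It is a sticky local martingale, so the dual value is at most $U(x)$.

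Put $t_k=T(1-2^{-k})$ for $k\ge1$. Let $\rho$ be the first time $t\ge T/2$ at which $S_t\le4^k$, where $k$ is determined by $t\in[t_k,t_{k+1})$. Brownian small-ball estimates give $P(\rho\ge t_{k+1})\le\kappa e^{-8^k/\kappa}$ for some $\kappa$. Therefore $\rho<T$ a.s. and $Ee^{S_\rho}<\infty$. Also $ES_\rho\le ES_{T/2}<1$. If $\lambda<1-ES_{T/2}$, a small short position held from $0$ to $\rho$ has expected utility greater than $U(x)$.

Some limits remain. Our hypotheses are not comparable with those of [8, Theorem 4.7]: we drop its growth condition on $V$ and do not assume a consistent price system, but we exclude non-sticky models. Theorem 3.4 characterizes classes of models rather than individual ones. We have not proved the robust duality under the weaker condition (5), and Theorem 3.3 and Lemma 4.4 both use that there is only one risky asset.

## 6 Appendix

### 6.1 Finite variation processes

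Let $y$ be a càdlàg function of finite variation. If $f$ is convex and piecewise linear with finitely many pieces, and $f'$ is any selection of its subgradients, then
$$df(y_t)\le f'(y_t)\,dy_t.\tag{12}$$
For convex $C^1$ functions this follows from the change of variables formula, using convexity at the jumps. To obtain (12), approximate $f'$ pointwise and boundedly by continuous nondecreasing functions.

The next lemma is standard; compare [8, Section 6].

**Lemma 6.1.** Let $H^n\in\mathbf V$, and suppose that the convex hull of the $\|H^n\|$ is bounded in probability. Then there are $H\in\mathbf V$ and $\tilde H^n\in\operatorname{conv}(H^n,H^{n+1},\dots)$ such that, almost surely, $\tilde H_t^n\to H_t$ at $T$ and at every continuity point of $H$. In particular, $W(s,\tilde H^n)\to W(s,H)$ for every $s\in\mathbb C$.

*Proof.* By [13, Lemma A1.1] and diagonalization, suitable forward convex combinations converge a.s. to finite limits at all rational times and at $T$. Take right limits along the rationals on $[0,T)$, and keep the limit at $T$. The resulting process belongs to $\mathbf V$. Monotonicity gives the stated convergence, which is weak convergence of the associated measures. ∎

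### 6.2 Stable convergence and Orlicz spaces

The *stable topology* on randomized models is generated by the maps $K\mapsto E_Kf$, where $f(\omega,s)$ is bounded, measurable and continuous in $s$. A set whose second marginals are tight is relatively compact in this Hausdorff topology [20, Chapter 2].

Let $f$ be measurable and continuous in $s$. By monotone approximation, $E_Kf$ is upper semicontinuous in $K$ if $f$ is bounded above, and lower semicontinuous if $f$ is bounded below. Likewise, $K(f\ge r)$ is upper semicontinuous and $K(f>r)$ is lower semicontinuous.

Let $M^\Psi$ be the space of $\xi$ with $E\Psi(k|\xi|)<\infty$ for all $k$. The functional $\xi\mapsto EU(x+\xi)$ is concave and norm continuous on $M^\Psi$, and every continuous linear functional on this space is integration against a random variable. The Fenchel–Rockafellar theorem therefore gives the following; see [4] for this approach.

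**Lemma 6.2.** For every convex cone $\mathcal C\subset M^\Psi$ containing $0$, there is $Z\ge0$ with $EV(Z)<\infty$ such that $E[Z\xi]\le0$ for all $\xi\in\mathcal C$ and
$$\sup_{\xi\in\mathcal C}EU(x+\xi)=E[V(Z)+xZ].$$

### 6.3 Local martingales in the spread

We use the following result from [18], also recalled in [7]. Suppose that the bounded adapted càdlàg processes $\underline A,\overline A$ satisfy
$$E[\underline A_\tau\mid\mathcal F_\sigma]\le\overline A_\sigma,\qquad E[\overline A_\tau\mid\mathcal F_\sigma]\ge\underline A_\sigma\tag{13}$$
for all stopping times $\sigma\le\tau\le T$. Then a càdlàg martingale lies between them. Triviality of $\mathcal F_0$ is not needed, since one can prepend an interval with no information and wide constant bounds.

**Lemma 6.3.** Let $A={}^oa$, where $a\ge0$ is continuous and $\sup_{t\le T_n}a_t$ is integrable for each $n$. Suppose that $\underline A=(1-\lambda)A$ and $\overline A=A$ satisfy (13) whenever $\sigma\le\tau\le T_n$ for some $n$. Then a local martingale lies between them.

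*Proof.* Let $D_t=E[1+\sup_{v\le T_n}a_v\mid\mathcal F_{t\wedge T_n}]$. Apply the quoted result to $(1-\lambda)A^{T_n}/D$ and $A^{T_n}/D$, under the probability with density proportional to $D_T$. Multiplication by $D$ gives a $P$-martingale $M^n$ between $(1-\lambda)A^{T_n}$ and $A^{T_n}$.

For $n\ge k$ we have $0\le M^n_{T_k}\le A_{T_k}\in L^1$. A diagonal sequence of forward convex combinations therefore converges in $L^1$ at every $T_k$. By Doob's inequality it converges uniformly in probability on each $[0,T_k]$. The limit is the required process. ∎

### 6.4 Fractional models

We verify Example 2.6 for a compact parameter set. All constants below are uniform over this set.

Put $\alpha=h-1/2$. For $t,y\in[0,T]$, the increment of the Gaussian integral from $t$ to $t+y$ equals $D(t,y)+R^t(y)$, where
$$D(t,y)=\int_{-\infty}^t\big((t+y-r)^\alpha-(t-r)^\alpha\big)\,d\beta_r,\qquad R^t(y)=\int_0^y(y-w)^\alpha\,d\beta_{t+w}.$$
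Here $D(t,\cdot)$ is $\mathcal F_t$-measurable, while $R^t$ is independent of $\mathcal F_t$ and distributed as $R^0$. By Kolmogorov's criterion, these fields and the prices have versions jointly continuous in time and the parameters.

Let $\varepsilon'=\varepsilon/(2\max v)$. A centered Gaussian measure on a separable Banach space charges every ball around zero. By lower semicontinuity in $h$, both $P(\|D\|_\infty<\varepsilon')$ and $P(\|R^0\|_\infty<\varepsilon')$ are at least some $p>0$.

For $f\in L^2(\mathbb R)$, define $D_f$ by replacing $d\beta_r$ with $f(r)\,dr$. By Borell's isoperimetric inequality [21], for each $a\in(0,1]$ there is an event of probability at least $1-a/2$ on which
$$\|D-D_f\|_\infty\le\varepsilon'\quad\text{for some }f\text{ with}\quad\|f\|_2^2\le\kappa\big(1+\log(1/a)\big).$$

We use an identity familiar from the prediction theory of fractional Brownian motion:
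$$(y+r)^\alpha-r^\alpha=\frac{\sin\pi\alpha}{\pi}\int_0^y(y-w)^\alpha\,\frac{(r/w)^\alpha}{r+w}\,dw.$$
It reduces to a beta integral under the substitution $w\mapsto(y-w)/w$. It shows that $D_f(t,y)=\int_0^y(y-w)^\alpha q_t(w)\,dw$, where
$$q_t(w)=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{(r/w)^\alpha}{r+w}\,f(t-r)\,dr.$$
The inequality for kernels homogeneous of degree $-1$ [19, Theorem 319] gives
$$\|q_t\|_2\le\frac{|\sin\pi\alpha|}{\pi}\int_0^\infty\frac{r^{\alpha-1/2}}{1+r}\,dr\ \|f\|_2=|\tan\pi\alpha|\,\|f\|_2.$$
The drift $by/v$ has the same integral form, with $q_t$ replaced by a multiple $q$ of $w^{-\alpha}\in L^2[0,T]$.

The Cameron–Martin inequality for symmetric sets [21] now shows that, for each $t$, on the event above,
$$P(E_t^\varepsilon\mid\mathcal F_t)\ge p\exp\big(-\tfrac12\|q_t+q\|_{L^2[0,T]}^2\big)\ge\delta a^{\kappa'}$$
with constants $\delta,\kappa'>0$. If $P(\sigma<\infty)=a$, summing over the values of $\sigma$ gives
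$$P(\{\sigma<\infty\}\cap E_\sigma^\varepsilon)\ge\tfrac\delta2\,a^{1+\kappa'}.$$
This is the claimed power modulus. ∎
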